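# Leader election with a few biased coins and the postage stamp problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical leader election algorithm, $n$ stations toss a coin of bias $p$ once per round, and a leader emerges after about $\log_{1/p}n$ rounds. We determine how far this cost can be lowered when the stations are anonymous, still make one toss per round, and have $r$ coins whose biases are tuned to an upper bound $N$ on $n$. For fixed $r$, the least average cost that can be guaranteed for all $2\le n\le N$ is asymptotic to
$$r\left(\frac{r\ln N}{c_r\ln\ln N}\right)^{1/r},$$
where $c_r$ is the constant of the postage stamp problem with $r$ denominations. For splitting algorithms, where the past feedback determines the coin and the current toss determines which candidates transmit, the formula holds with $1$ in place of $c_r$. Splitting is therefore asymptotically optimal with one or two coins, and with no larger fixed number. We also show that a cost $O(\ln\ln N)$ is attainable if and only if $r=\Omega(\ln\ln N)$.

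## 1 Introduction

On a *multiple access channel*, $n$ stations communicate in synchronous rounds. After each round they all hear the same feedback: a *silence* if nobody transmitted, a *success* if one station did, and a *collision* otherwise. The first station to transmit alone becomes the *leader*.

Mohamed (2007) analyzes an election which uses a single biased coin and has logarithmic cost. That paper also recalls much faster elections, such as Willard's, which need an unbounded supply of different biases. We ask what the best algorithm can achieve with a given number of biases, and whether it is still of the splitting type.

### 1.1 Leader election problem

There are $r$ coins. Their faces are named so that the probabilities of heads satisfy $1/2\ge p_1\ge\dots\ge p_r>0$.

**Definition 1 (Algorithm with $r$ coins).** In each round, every station selects one of the coins, tosses it, and then decides whether to transmit. Both decisions are deterministic functions, the same for all stations, of the station's own results and of the past feedback. Tosses are independent. The *cost* $H_n$ is the index of the first successful round.

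Thus identifiers play no part in the decisions, and there is no other source of randomness. Memory is unrestricted, and a toss may be ignored.

**Definition 2 (Splitting algorithm).** Initially all stations are *candidates*. In each round, the past feedback determines a coin and one of its faces. The candidates toss this coin, and those who obtain this face transmit.

- After a collision, the candidates who did not transmit are eliminated.
- After a silence, all candidates are kept.

The *basic algorithm* with bias $p$, studied by Mohamed, always uses the same face, of probability $p$. We do not count its initial forced collision.

**Definition 3 (Optimal cost).** For an integer $N\ge2$, let
$$C_r(N)=\inf\ \max_{2\le n\le N}\mathbb E(H_n),$$
where the infimum is over all choices of $r$ coins and all algorithms using them. Both may depend on $N$. Let $S_r(N)\ge C_r(N)$ be the same infimum over splitting algorithms.

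### 1.2 Coins and stamps

Let $M_r(h)$ be the largest $M$ for which there are integers $1=d_1<\dots<d_r$ such that each of $0,1,\dots,M$ is a sum of at most $h$ of them, with repetitions allowed. Finding $M_r(h)$ is the *postage stamp problem*. Kirfel (1992) proved that the limit
$$c_r=\lim_{h\to\infty}\frac{M_r(h)}{(h/r)^r}\tag{1}$$
exists for every $r$. One has $c_1=1$, $c_2=1$ (Stöhr, 1955), $c_3=4/3$ (Hofmeister, 1968) and $c_4\ge2.008$ (Mossige, 1987); see also Guy (2004, §C12). Adding the denomination $M_r(rh)+1$ shows that $M_{r+1}((r+1)h)\ge hM_r(rh)$, so $(c_r)$ is non-decreasing.

The link with elections is as follows. Suppose the biases are $p^{d_1},\dots,p^{d_r}$. A representation of $j$ by $h$ stamps is then a way of producing an event of probability $p^j$ in $h$ tosses. To single out one station, an event of probability not too far from $1/n$ is needed, whatever $n$ is. A splitting algorithm, as we shall see, does no better than the *greedy* representation, which uses the largest stamps first.

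The following example, a form of Hofmeister's construction, shows what greed loses. Take
$$d_1=1,\qquad d_2=6s,\qquad d_3=12s^2+2s.$$
An integer $z\le36s^3$ has a greedy representation $e_1+e_2d_2+e_3d_3$ with $e_1<6s$, $e_2\le2s$ and $e_3\le3s$. If $e_1\le4s$ or $e_3=0$, it has at most $9s$ stamps. Otherwise, exchange one $d_3$ and $4s$ units for $2s+1$ copies of $d_2$, which again leaves at most $9s$ stamps. So $h=9s$ stamps reach $\frac43(h/3)^3$.

### 1.3 Previous works

*A single coin.* For fixed $p$, the basic algorithm satisfies
$$\mathbb E(H_n)=\log_{1/p}n+O(1),\tag{2}$$
with periodic fluctuations in the bounded term. This is due to Prodinger (1993) for $p=1/2$ and to Janson and Szpankowski (1997) in the biased case. Fill, Mahmoud and Szpankowski (1996) found the distribution for the fair coin. Mohamed (2007) represents the average cost through a hitting time; the conjectural remainder estimate of that paper is not used here. Louchard and Prodinger (2009) treat all moments, and the limits $p\to0$ and $p\to1$. All of these works analyze one given algorithm.

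*Arbitrary biases.* When $n$ is known, the bias $1/n$ leads to a bounded average cost (see Lavault and Louchard, 2006). When it is unknown, Willard (1986) obtains $O(\ln\ln N)$ by binary search, and proves this optimal within a restricted class of algorithms. Newport (2014) extends the bound $\Omega(\ln\ln N)$ to all randomized algorithms. We know of no earlier lower bound on the cost that depends on the number of coins.

### 1.4 Related algorithms and models

Gilbert and Newport (2015) study elections with a limited number of states and a limited smallest probability. The number of different biased coins is treated as a resource by Feldman et al. (1993), for the simulation of dice.

Several of our ingredients have earlier sources.

- Drawing a geometric level and searching for the highest one is the principle of the election of Jacquet, Milioris and Mühlethaler (2013), and the binary search is Willard's.
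- Ties for a geometric maximum are a classical subject (Kirschenhofer and Prodinger, 1996).
- The need for a suitable probability at every scale of $n$ underlies the lower bounds of Willard and of Kushilevitz, Mansour, Rabin and Zuckerman (1998). Newport removes adaptivity by enumerating histories, as we do in Section 3.2.
- Expanding each denomination in the smaller ones, as in the Appendix, is standard in the work of Hofmeister and Kirfel.

### 1.5 Overview

Put
$$T_r(N)=r\left(\frac{r\ln N}{\ln\ln N}\right)^{1/r}.$$
Section 2 gives two algorithms and bounds their average costs. Section 3 first shows that, for fixed coins, the basic algorithm with the smallest bias is optimal up to an additive constant. Any larger gain must come from tuning the coins.

The main result, Theorem 1, is that $C_r(N)\sim c_r^{-1/r}T_r(N)$ for fixed $r$. Its lower bound persists if $n$ is announced once the coins have been chosen. Theorem 2 gives the order of the optimal cost uniformly for $1\le r\le\ln\ln N$. In Section 4, Theorem 3 shows that $S_r(N)\sim T_r(N)$ for fixed $r$. With $Q=\ln N/\ln\ln N$, the first cases are:

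| coins | 1 | 2 | 3 |
|---|---|---|---|
| best splitting algorithm | $Q$ | $(8Q)^{1/2}$ | $(81Q)^{1/3}$ |
| best algorithm | $Q$ | $(8Q)^{1/2}$ | $(243Q/4)^{1/3}$ |

### 1.6 Notations

We write $\mathbb N=\{0,1,\dots\}$ and
$$L=\ln N,\qquad v=\frac{\ln L}{r},\qquad \ell_i=\ln\frac1{p_i},\qquad T_r=T_r(N)=r(L/v)^{1/r}.$$
For $v\ge1$,
$$r\le re^v/v\le T_r=re^vv^{-1/r}\le re^v.\tag{3}$$
If $Y$ is binomial with $n\ge2$ trials and mean $\lambda>0$, then
$$\mathbb P(Y\le1)\le e^{-\lambda}+\lambda e^{-\lambda/2}\le\frac3\lambda,\qquad \mathbb P(Y=1)\le\min\Big(\lambda,\frac3\lambda\Big)\le3e^{-|\ln\lambda|}.\tag{4}$$
A *record* $w$ is a finite sequence of pairs (coin, face). The product of the probabilities of its faces is denoted by $\pi_w$.

## 2 Average Cost of Two Algorithms

### 2.1 Ties and their resolution

Both algorithms select the stations tied for some maximum, then finish with the basic algorithm.

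**Lemma 1.** *Take $m\ge1$ independent variables with a common law $(\theta_j)$ on the integers $j_0\le j\le M$, where $M$ may be infinite. Suppose that $\theta_j\le K\theta_{j+1}$ for $j_0\le j<M$. The number $Z$ of variables equal to the maximum satisfies*
$$\mathbb E(Z)\le K+m\theta_M,$$
*with the convention $\theta_\infty=0$.*

*Proof.* Let $F_j=\sum_{i\le j}\theta_i$. Then
$$\mathbb E(Z)=\sum_j m\theta_jF_j^{m-1}\le m\theta_M+K\sum_{j<M}m\theta_{j+1}F_j^{m-1}.$$
The $j$th term of the last sum is the probability that the maximum is unique and equal to $j+1$. That sum is therefore at most $1$. ∎

**Lemma 2.** *Started with $m\ge1$ candidates, the basic algorithm with bias $p\le1/2$ produces a success after at most $(2\ln m+2)/p$ rounds on average.*

*Proof.* A lone candidate needs $1/p$ rounds on average. Let $m\ge2$. If $k$ rounds pass without success, at least two candidates remain, and their $k$ results were identical. This has probability at most $m^2(1-2p(1-p))^k\le m^2e^{-pk}$. The average cost is thus at most
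$$1+\int_0^\infty\min(1,m^2e^{-pt})\,dt=1+\frac{2\ln m+1}{p}.\qquad∎$$

### 2.2 The greedy splitting algorithm

**Proposition 1.** *For all $r\ge1$ and $1\le u\le L$,*
$$S_r(N)\le r(L/u)^{1/r}+2r+(2u+2)e^u.$$

*Proof.* Let $b=(L/u)^{1/r}$ and choose the coins with $\ell_i=ub^{i-1}$. Put $\ell_{r+1}=L$. Heads always transmit. For $i=r,r-1,\dots,1$, stage $i$ uses coin $i$ until a silence occurs. A final stage then uses coin $1$ until a success occurs. For an upper bound, we may treat any success before the final stage as a collision.

Suppose that stage $i$ starts with $m$ candidates, and let $G_1,\dots,G_m$ be the lengths of their initial runs of heads. The stage lasts $1+\max_jG_j$ rounds and keeps the candidates who attain the maximum. Its average length is at most
$$1+\sum_{j\ge1}\min(1,me^{-j\ell_i})\le1+\frac{\ln m+1}{\ell_i}\le2+\frac{\ln m}{\ell_i}.$$
By Lemma 1 with $K=1/p_i$ and Jensen's inequality, the number $Z$ of candidates it keeps satisfies $\mathbb E(\ln Z)\le\ell_i$.

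Since $\ln n\le\ell_{r+1}$, each stage $i$ therefore lasts at most $2+\ell_{i+1}/\ell_i=2+b$ rounds on average. By Lemma 2, the final stage lasts at most $(2u+2)e^u$ rounds on average. ∎

For fixed $r$ we take $u=v-3\ln v$. By (3), as $N\to\infty$,
$$u\sim v,\qquad ue^u\le e^v/v^2=o(T_r).\tag{5}$$
Hence $S_r(N)\le(1+o(1))T_r$.

### 2.3 The stamp algorithm

To use a non-greedy representation, a station must know its target before it starts tossing, but the right target depends on $n$. We let each station guess a target at random. Wrong guesses waste a factor polynomial in the number of rounds, which turns out to be negligible.

**Proposition 2.** *For fixed $r$, as $N\to\infty$, $\;C_r(N)\le(1+o(1))c_r^{-1/r}T_r(N)$.*

*Proof.* Let $u=v-3\ln v$ and $p=e^{-u}$. Let $h$ be the least integer with $M:=M_r(h)\ge L/u$. By (1) and (5), $h\sim c_r^{-1/r}T_r$. Take denominations $d_1,\dots,d_r$ attaining $M$, and coins $p_i=p^{d_i}$. For each $0\le j\le M$, fix a representation of $j$ by at most $h$ stamps.

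Put $g=\lceil\sqrt h\,\rceil$ and $s=2r+1$. For large $N$ we have $\binom gs\ge(h+1)^r\ge M+1$. So we can fix distinct strings $\sigma_0,\dots,\sigma_M$ of $g$ results, each with exactly $s$ heads. Under coin $1$ they all have the same probability
$$\kappa=p^s(1-p)^{g-s}\le p.$$
Since $pg=O(v^3e^{-v/2})$ tends to $0$, we have $\ln(1/\kappa)=O(u)$.

The algorithm has four phases and stops at the first success. Nobody transmits during the first two.

1. *Guess.* Every station tosses coin $1$ for $g$ rounds.
2. *Lottery.* During the next $h$ rounds, a station that obtained $\sigma_j$ tosses coin $i$ once for each stamp $d_i$ in the representation of $j$. If all these tosses are heads, its *level* is $j$. All other stations have level $-1$.
3. *Search.* The highest occupied level $J$ is found by binary search. To test whether $J\ge j$, the stations of level at least $j$ transmit. This takes at most $\lceil\log_2(M+2)\rceil=O(\ln h)$ rounds.
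4. *Resolution.* The $Z$ stations of level $J$ run the basic algorithm with bias $p$.

The levels are independent, with law $\theta_j=\kappa p^j$ for $0\le j\le M$ and $\theta_{-1}\le1$. Hence $\theta_j\le\theta_{j+1}/\kappa$ for $-1\le j<M$. Also $n\theta_M\le Ne^{-uM}\le1$. Lemma 1 gives $\mathbb E(Z)\le1/\kappa+1$, so $\mathbb E(\ln Z)=O(u)$.

By Lemma 2, the last phase takes $O(ue^u)$ rounds on average. Uniformly in $2\le n\le N$, the total is
$$h+O(\sqrt h)+O(ue^u),$$
which is $h+o(T_r)$ by (5). ∎

## 3 Asymptotic Analysis of the Optimal Cost

### 3.1 Fixed coins

Together with (2), the next bound shows that for fixed coins no algorithm gains more than a constant over the basic algorithm with bias $p_r$.

**Proposition 3.** *Every algorithm with coins $p_1,\dots,p_r$ satisfies $\mathbb E(H_n)\ge\log_{1/p_r}n-12$ for all $n\ge2$.*

*Proof.* Write $\delta=p_r$. We define a reference feedback sequence by induction. A station that is given the first $j-1$ reference feedbacks transmits in round $j$ with a probability which is a sum of terms $\pi_w$, over records of length $j$. This probability is either $0$ or at least $\delta^j$. Let the $j$th reference feedback be a silence in the first case and a collision in the second.

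Run the $n$ stations on the reference sequence, so that they act independently. The true execution follows this one until a reference collision has fewer than two transmitters. By (4),
$$\mathbb P(H_n\le k)\le\sum_{j=1}^k\frac3{n\delta^j}\le\frac6{n\delta^k}.$$
The sum of these bounds over $0\le k\le\lfloor\log_{1/\delta}n\rfloor$ is at most $12$. Summing $\mathbb P(H_n>k)$ over the same range gives the result. ∎

### 3.2 From an election to a covering

We now let the coins depend on $N$.

**Proposition 4 (Covering property).** *Let $k\ge1$ be an integer, and suppose that an algorithm with $r$ coins has $\mathbb E(H_n)\le k$ for all $2\le n\le N$. Put $u=\ln(2k)$ and $D=k\ln(100r)$. Then:*

*(i) $\ell_1\le u$;*

*(ii) for every $y\in[0,L]$ there is $a\in\mathbb N^r$ such that*
$$\sum_ia_i\le k\qquad\text{and}\qquad0\le y-\sum_ia_i\ell_i\le2D.$$

*Proof.* (i) Let $n=2$. While the two stations have the same record, they select the same coin and act alike, so there is no success. In each round their records separate with conditional probability at most $2p_1$. Hence $k\ge\mathbb E(H_2)\ge1/(2p_1)$.

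(ii) Give each station in advance a table of independent results, one for every round and every coin. For a record $w$, let $Z_w$ be the number of stations whose table agrees with $w$. This variable is binomial with parameters $n$ and $\pi_w$.

Let $w$ be the record of the leader at its election. By induction on the rounds, any station whose table agrees with $w$ has selected the same coins and obtained the same results as the leader. It therefore transmits together with the leader, which forces $Z_w=1$.

Markov's inequality gives $\mathbb P(H_n\le k)\ge1/(k+1)$, and there are at most $2(2r)^k$ records of length at most $k$. So one of these records satisfies $\mathbb P(Z_w=1)\ge1/\big(2(k+1)(2r)^k\big)$. By (4),
$$|\ln n+\ln\pi_w|\le\ln\big(6(k+1)(2r)^k\big).$$
Let $a_i$ be the number of heads of coin $i$ in this record. Each tail has probability at least $1/2$, so
$$0\le-\ln\pi_w-\sum_ia_i\ell_i\le k\ln2.$$

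Now let $y\in[0,L]$. If $y\le D$, take $a=0$. Otherwise apply the above to $n=\lceil e^{y-D}\rceil$, which lies in $[2,N]$ and satisfies $|\ln n-(y-D)|\le\ln2$. We obtain
$$\Big|y-D-\sum_ia_i\ell_i\Big|\le\ln\big(12(k+1)(4r)^k\big)\le D,$$
because $12(k+1)\le24^k$. ∎

There are $\binom{k+r-1}{r-1}$ choices of $(a_2,\dots,a_r)$. By (i), each serves values of $y$ in an interval of length at most $ku+2D$. Consequently
$$L\le\binom{k+r-1}{r-1}(ku+2D)\le r\binom{k+r}{r}\big(\ln(2k)+2\ln(100r)\big).\tag{6}$$

### 3.3 A fixed number of coins

Inequality (6) gives the order of the optimal cost, but not the constant. For the constant, we read Proposition 4 as a stamp problem with real denominations.

Say that positive reals $x_2,\dots,x_r$ *cover $[0,X]$ with budget $h$* if every $y\in[0,X]$ can be written as
$$y=a_1+\sum_{i=2}^ra_ix_i,\qquad a_1\in[0,\infty),\quad a_2,\dots,a_r\in\mathbb N,\quad\sum_{i=1}^ra_i\le h.$$
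Rounding each $x_i$ separately creates errors of order $h$, which would change the constant. The following lemma, proved in the Appendix, shows that real denominations nevertheless bring no asymptotic gain.

**Lemma 3.** *Fix $r$. If $[0,X]$ is covered with an integer budget $h$, then $X\le(c_r+o(1))(h/r)^r$ as $h\to\infty$, uniformly in $x_2,\dots,x_r$.*

**Theorem 1 (Asymptotic behavior of the optimal cost).** *For every fixed $r\ge1$, as $N\to\infty$,*
$$C_r(N)\sim r\left(\frac{r\ln N}{c_r\ln\ln N}\right)^{1/r}.$$

*Proof.* The upper bound is Proposition 2. For the lower bound, let $k=\lfloor C_r(N)\rfloor+1$, so that Proposition 4 applies to some algorithm. By (6), $k\to\infty$. By Proposition 2 and (3), $u=\ln(2k)\le(1+o(1))v$.

Put $x_i=\ell_i/u$ for $i\ge2$. Given $y\in[0,L/u]$, apply Proposition 4(ii) to $uy$. Since $\ell_1\le u$, we get
$$0\le y-\sum_{i\ge2}a_ix_i\le a_1+2D/u.$$
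Thus $x_2,\dots,x_r$ cover $[0,L/u]$ with budget
$$h=\lceil k+2D/u\rceil=(1+o(1))k.$$
Lemma 3 gives
$$(1-o(1))\,L/v\le L/u\le(c_r+o(1))(k/r)^r.$$
Hence $k\ge(1-o(1))c_r^{-1/r}T_r$. ∎

**Remark 1 (Stronger channels).** The proof of Proposition 4 uses only two properties of the feedback: it is the same for all stations, and it does not anticipate future tosses. Theorem 1 is therefore unchanged if, once the coins are fixed, the stations are told $n$, share a public random source, and learn after each round how many stations hold each record. The cost comes from the tosses, not from the communication.

**Remark 2 (One die).** Theorem 1 also holds if the $r$ coins are replaced by a single die with $r+1$ faces, rolled once per round. For the upper bound, a die with $r$ faces of probabilities $p^{d_1},\dots,p^{d_r}$ simulates any one of the coins of Section 2.3.

For the lower bound, order the faces as $p_0\ge p_1\ge\dots\ge p_r$. Two stations separate with probability at most $2rp_1$ per round. There are at most $2(r+1)^k$ records, and face $0$ contributes at most $k\ln(r+1)$ to $-\ln\pi_w$. So Proposition 4 holds with $u=\ln(2rk)$ and $D=O(k)$, which is all that the proof needs.

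### 3.4 A growing number of coins

**Theorem 2.** *There are absolute constants $A$ and $N_0$ such that, for $N\ge N_0$ and $1\le r\le\ln\ln N$,*
$$T_r(N)/A\le C_r(N)\le S_r(N)\le A\,T_r(N).$$
*Moreover, for any sequence $r=r(N)$, one has $C_r(N)=O(\ln\ln N)$ if and only if $r=\Omega(\ln\ln N)$.*

*Proof.* Here $v\ge1$. Apply Proposition 1 with $u=(1+v)/2$. By (3), its first two terms are at most $2T_r$ each, and the third is $O(e^v/v)=O(T_r)$. This proves the upper bound.

For the lower bound, let $k=\lfloor C_r(N)\rfloor+1\le2C_r(N)$. We may assume $k\le T_r\le re^v$. Then
$$\ln(2k)+2\ln(100r)\le v+3\ln(100r)\le15rv,$$
and (6) gives
$$L/v\le15r^2\binom{k+r}{r}.\tag{7}$$

Suppose that $k\le r/10$. The binomial coefficient is then at most
$$\big(e(1+r/k)\big)^k\le(11e)^{r/10}\le e^{r/2}\le\sqrt L.$$
Since $r$ and $v$ are at most $\ln L$, this contradicts (7) for large $N$. Hence $k>r/10$, and the binomial coefficient is at most $(11ek/r)^r$. Taking $r$th roots in (7) yields $T_r\le165\,e\,k$.

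Finally, (3) shows that $T_r/\ln L$ lies between $e^v/v^2$ and $e^v/v$. So for $r\le\ln L$, it is bounded exactly when $v=(\ln L)/r$ is bounded. For $r>\ln L$, use the fact that $C_r(N)$ is non-increasing in $r$. ∎

## 4 Optimal Cost of Splitting Algorithms

A splitting algorithm may use its coins in any order and adapt this order to the feedback. We show that it still cannot asymptotically beat the greedy order of Section 2.2.

**Proposition 5.** *Let $k\ge5$ be an integer. If a splitting algorithm with $r$ coins has $\mathbb E(H_n)\le k$ for all $2\le n\le N$, then*
$$k\ge r\left(\frac{L}{\ln(2k)}\right)^{1/r}-5r.$$

*Proof.* Put $u=\ln(2k)$. We may assume $u\le L$, since otherwise the bound is negative. We construct a long feedback sequence without success, then a size $n$ for which this sequence is very likely.

*Scales.* The *weight* of a round is $-\ln$ of the probability of the transmitting face. It is either one of the $\ell_i$ or at most $\ln2$. Define
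$$x_1=u,\qquad x_i=\min(\max(\ell_i,u),L)\quad(2\le i\le r),\qquad x_{r+1}=L.$$
This sequence is non-decreasing. Since $\ell_1\le u$ by Proposition 4(i), no weight lies in any of the open intervals $(x_i,x_{i+1})$.

For $1\le i\le r$, put
$$t_i=\max\big(0,\lfloor x_{i+1}/x_i\rfloor-4\big),\qquad B_i=\sum_{j\le i}t_jx_j,$$
with $B_0=0$. We claim that $B_i\le x_{i+1}$ for all $i$, and that
$$B_i\le x_{i+1}-3u\qquad\text{whenever }t_i>0.\tag{8}$$
Indeed, assume $B_{i-1}\le x_i$. If $t_i=0$, then $B_i\le x_i\le x_{i+1}$. If $t_i>0$, then $B_i\le x_i+(x_{i+1}-4x_i)\le x_{i+1}-3u$.

The inequality of arithmetic and geometric means gives
$$\sum_it_i\ge r(L/u)^{1/r}-5r.$$
It therefore suffices to show that $\sum_it_i<k$. Suppose the contrary.

*The feedback sequence.* Divide time into consecutive blocks $r,r-1,\dots,1$, where block $i$ has $t_i$ rounds. In a round of block $i$, the feedback prescribed so far determines the weight. If this weight is at most $x_i$, prescribe a collision. Otherwise it is at least $x_{i+1}$, and we prescribe a silence. Keep only the first $k$ rounds.

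Let $W$ be the total weight of the collision rounds among them, and set
$$n=\lceil e^{W+u}\rceil\le2e^{W+u}.$$
Applying (8) to the first non-empty block gives $W\le L-3u$. Hence $2\le n\le N$.

*Its probability.* Let every station toss in advance the coins used along this sequence. Say that a station *passes* a round if it obtains the transmitting face. By induction on the rounds, the true feedback is the prescribed one whenever both of the following hold:

(a) at least two stations pass all the collision rounds;

(b) no station passes a silence round together with all the collision rounds before it.

The number of stations in (a) is binomial with mean $ne^{-W}\ge2k$. By (4), condition (a) fails with probability at most $e^{-2k}+2ke^{-k}$. This is less than $1/(2k)$ for $k\ge5$.

Consider a silence round in block $i$. The later collision rounds have total weight at most $B_i$, so the earlier ones have total weight at least $W-B_i$. By (8), the expected number of stations violating (b) in this round is at most
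$$n\,e^{-(W-B_i)}e^{-x_{i+1}}\le2e^{-2u}=\frac1{2k^2}.$$
There are at most $k$ such rounds. Altogether $\eta:=\mathbb P(H_n\le k)<1/k$, and so
$$\mathbb E(H_n)\ge(k+1)(1-\eta)+\eta=k+1-k\eta>k.$$
This contradicts the hypothesis. ∎

**Theorem 3 (Asymptotic behavior of the optimal splitting cost).** *For every fixed $r\ge1$, as $N\to\infty$,*
$$S_r(N)\sim r\left(\frac{r\ln N}{\ln\ln N}\right)^{1/r}.$$

*Proof.* The upper bound was obtained in Section 2.2. Let $k=\lfloor S_r(N)\rfloor+5$. That upper bound and (3) give $\ln(2k)\le(1+o(1))v$. Proposition 5 then gives $k\ge(1-o(1))T_r$. ∎

Since $c_1=c_2=1$ and $c_r\ge4/3$ for $r\ge3$, Theorems 1 and 3 answer the question of the introduction.

**Corollary 1.** *For fixed $r$, the ratio $S_r(N)/C_r(N)$ tends to $c_r^{1/r}$. Splitting algorithms are asymptotically optimal among all algorithms with $r$ coins if and only if $r\le2$.*

## 5 Appendix

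*Proof of Lemma 3.* For $r=1$ we have $X\le h$, so let $r\ge2$. Since $c_r\ge1$, we may assume $X\ge\varepsilon h^r$ with $\varepsilon=r^{-r}$. Throughout, $h$ is large and implied constants depend only on $r$.

*Sizes of the denominations.* A denomination $x_i>X$ is never used, and we replace it by $X$. The contribution of a denomination $x_i<1$ can be moved into $a_1$ without exceeding the budget, and we replace it by $1$. After reordering,
$$x_1:=1\le x_2\le\dots\le x_r\le x_{r+1}:=X.$$
A number $0\le y<x_{i+1}$ can only use $x_1,\dots,x_i$, so $y\le hx_i$. Thus each of the $r$ ratios $x_{i+1}/x_i$ is at most $h$. Their product is $X\ge\varepsilon h^r$, so
$$\varepsilon h\le x_{i+1}/x_i\le h\qquad(1\le i\le r).\tag{9}$$

*Rounding.* For $2\le i\le r$, successive division by $x_{i-1},\dots,x_2$ gives
$$x_i=\beta_{i1}+\sum_{2\le j<i}\beta_{ij}x_j.$$
Here $\beta_{ij}\in\mathbb N$ for $j\ge2$, the remainder $\beta_{i1}$ is real, and all coefficients lie in $[0,h]$ by (9). We round only the remainder. Define integers by $d_1=1$ and
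$$d_i=\lceil\beta_{i1}\rceil+\sum_{2\le j<i}\beta_{ij}d_j.$$
Then $0\le d_i-x_i\le1+h\sum_{2\le j<i}(d_j-x_j)$, and by induction $d_i-x_i=O(h^{i-2})$. As $x_i\ge(\varepsilon h)^{i-1}$, we have
$$x_i\le d_i\le(1+O(1/h))\,x_i.$$
In particular, $d_i<d_{i+1}\le2hd_i$ for $1\le i<r$.

*Short relations survive the rounding.* Write $x=(x_1,\dots,x_r)$ and $d=(d_1,\dots,d_r)$. We claim that there is an integer $K=K(r)$ such that, for $\xi\in\mathbb R^r$,
$$\langle\xi,x\rangle=0\ \text{ and }\ \|\xi\|_\infty\le2h\quad\Longrightarrow\quad|\langle\xi,d\rangle|\le K.\tag{10}$$
For $2\le i\le r$, let $\rho_i=(-\beta_{i1},\dots,-\beta_{i,i-1},1,0,\dots,0)$. Then
$$\langle\rho_i,x\rangle=0,\qquad0\le\langle\rho_i,d\rangle<1,\qquad\|\rho_i\|_\infty\le h.$$

Suppose that a vector $\xi$ is orthogonal to $x$, has norm $O(h)$, and vanishes beyond coordinate $i\ge2$. Then $|\xi_i|x_i\le r\|\xi\|_\infty x_{i-1}$, so $\xi_i=O(1)$ by (9). The vector $\xi-\xi_i\rho_i$ is again orthogonal to $x$, has norm $O(h)$, and vanishes beyond coordinate $i-1$.

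Apply this step for $i=r,\dots,2$. What remains is supported on the first coordinate and orthogonal to $x$, so it is zero. The original vector is thus a combination of the $\rho_i$ with coefficients $O(1)$, which proves (10).

*Representing the integers.* Let $z$ be an integer with $K\le z\le X$. Write $z-K=\langle e,d\rangle$ greedily, with $e\in\mathbb N^r$. Then $e_j<d_{j+1}/d_j\le2h$ for $j<r$, and $e_r\le X/x_r\le h$.

Since $x_j\le d_j$ for all $j$, the number $\langle e,x\rangle$ lies in $[0,X]$. It therefore has a representation $\langle a,x\rangle$ with budget $h$. Applying (10) to $\xi=e-a$ gives $|z-K-\langle a,d\rangle|\le K$, that is,
$$a_1\le z-\sum_{j\ge2}a_jd_j\le a_1+2K.$$
The middle term is a non-negative integer, and we pay it in unit stamps. So $z$ is a sum of at most $h+2K$ of the denominations $d_j$. The same holds for $0\le z<K$, with unit stamps alone. By (1),
$$X<M_r(h+2K)+1=(c_r+o(1))(h/r)^r.\qquad∎$$
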